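# Ties and near-ties in the principal eigenvector of sparse Chung-Lu random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two vertices of a Chung-Lu random graph have the same, or almost the same, entry in the principal eigenvector. We assume that the average degrees are all of order $d$, where $\epsilon\log n\le d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. This range extends below the connectivity threshold. We show that, with probability tending to one, ties occur only between vertices outside the giant component and between certain vertices in small trees attached to a common vertex. In the Erdős-Rényi case, ties between positive entries disappear at average degree $\frac12\log n+\log\log n$, and all ties disappear at $\log n$. The smallest non-zero differences between entries converge, after scaling, to a Poisson process. We also prove a joint local limit theorem for the entries at finitely many vertices of degree at least $\sqrt d$, valid at every polynomial resolution $n^{-K}$. The local density is asymptotically Gaussian if and only if the average degrees stay away from lattices, in a sense that we make precise.

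## 1. Introduction, main results and discussion

### 1.1. Introduction

The entries of the principal eigenvector of a network, known as eigenvector centralities, are used to rank its vertices. In this paper we ask whether this ranking is strict in a sparse random graph, and how accurately the centralities must be known in order to determine it.

#### 1.1.1. Setting

Given positive numbers $d_1,\dots,d_n$, put $m_k=\sum_i d_i^k$. In the Chung-Lu random graph [5] on $[n]$, the pairs $\{i,j\}$ are edges independently, with probabilities
$$p_{ij}=d_id_j/m_1 .$$
As in [7], we allow loops. We write $A$ for the adjacency matrix and $\deg(i)=\sum_jA_{ij}$, so that $\mathbb E[\deg(i)]=d_i$. Let $\lambda_1$ be the largest eigenvalue of $A$, and let $v_1$ be an associated non-negative unit eigenvector. Equal weights give the Erdős-Rényi random graph.

#### 1.1.2. Entries of the principal eigenvector

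Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes [7] proved a central limit theorem for a single entry $v_1(i)$, for comparable weights that lie between a power of $\log n$ and $\sqrt n$. They build on the expansions in [8, 9]. A related theorem for random dot product graphs is in [2]. Xie [17] obtained Berry-Esseen bounds for eigenvector entries in sparse low-rank models. Xie and Zhang [18] obtained Edgeworth expansions, using the smoothing effect of the second-order term.

These results describe distribution functions, with errors no smaller than a fixed negative power of the average degree. To exclude ties we need to handle events of probability $o(n^{-2})$, also when the average degree is of order $\log n$.

#### 1.1.3. Ties

Some ties are forced. Vertices outside the giant component have centrality zero, and two leaves with a common neighbour have equal centralities. More generally, $v_1$ is invariant under automorphisms when $\lambda_1$ is simple. The symmetries of sparse random graphs are well understood [13], but absence of symmetry does not exclude a tie.

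Littlewood-Offord methods show that eigenvectors of Erdős-Rényi random graphs have no zero entries, in the dense case [15] and for average degrees above $(\log n)^{7+\nu}$, $\nu>0$ [14]. We have not found in the literature a description of the ties in $v_1$, or of its smallest gaps, for sparse random graphs. We give both.

#### 1.1.4. Outline

Section 1.2 states a local limit theorem and a theorem on ties and near-ties. Section 1.3 comments on them. Sections 2 and 3 contain the proofs.

### 1.2. Main results

#### 1.2.1. Set-up

Write $d=\max_i d_i$.

**Assumption 1.1.** There is an $\epsilon\in(0,\frac12]$ such that, for all large $n$:

- **(D1) Sparsity:** $\epsilon\log n\le d\le n^{1-\epsilon}$.
- **(D2) Bounded inhomogeneity:** $\min_i d_i\ge\epsilon d$.

#### 1.2.2. Notation

An event holds *whp* if its probability tends to 1. The positive constants $c,C$ may change from line to line. They may depend on $\epsilon$ and on other fixed parameters, but not on $n$ or on the vertices considered. Estimates are for large $n$. Put
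$$\ell=\frac{m_2}{m_1},\qquad \kappa=\frac{m_1m_3}{m_2^2},\qquad x_i=\frac{d_i}{\ell},\qquad b_i=x_i^2-\tfrac32\kappa x_i .$$
Then $\ell\asymp d$, $\kappa\asymp1$, $x_i\asymp1$ and $p_{ij}\asymp d/n$. We measure centralities in the same units as degrees:
$$U_i=\sqrt{m_2}\,v_1(i),\qquad U_I=(U_i)_{i\in I}.$$
A vertex is *small* if its degree is less than $\sqrt d$. Let $E_I$ be the event that no vertex of $I$ is small. By Chernoff's bound, $\mathbb P(E_I^c)\le|I|e^{-cd}$.

Let $f_i$ be the density of
$$b_i+\sum_{j\in[n]}x_jN_j+\sqrt{\kappa x_i}\,Z,\tag{1.1}$$
where the variables $N_j\sim\mathrm{Poisson}(p_{ij})$ and $Z\sim\mathcal N(0,1)$ are independent. Finally, put
$$\omega_i(u)=d^{-1/2}\big(1+|u-d_i|/\sqrt d\big)^{-2}.$$

#### 1.2.3. Local limit theorem

The first theorem identifies the joint law of finitely many centralities at every polynomial resolution.

**Theorem 1.2.** *Under Assumption 1.1:*

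**(I)** *Fix $k,K\in\mathbb N$. For every $I\subset[n]$ of size $k$, and every box $B\subset\mathbb R^I$ whose sides have length at least $n^{-K}$,*
$$\Big|\mathbb P(U_I\in B,\,E_I)-\int_B\prod_{i\in I}f_i(u_i)\,du\Big|\le Cd^{-\epsilon/8}\int_B\prod_{i\in I}\omega_i(u_i)\,du .$$
*The event $E_I$ may be omitted if $d\gg\log n$, or if $B\subset[d^{2/3},\infty)^I$.*

**(II)** *Let $g_i$ be the normal density with mean $d_i$ and variance $\kappa d_i$. For any sequence $i=i_n$, we have $\sqrt d\,\|f_i-g_i\|_\infty\to0$ if and only if*
$$\inf_{a\ge\eta d}\ \frac1{nd}\sum_{j\in[n]}\operatorname{dist}(d_j,a\mathbb Z)^2\to\infty\qquad\text{for every }\eta>0.\tag{1.2}$$

#### 1.2.4. Ties and near-ties

**Definition 1.3.** A *pendant tree* at a vertex $z$ is a component of the graph with $z$ deleted that is a tree and is joined to $z$ by exactly one edge. Two vertices are *twins* if they lie in different pendant trees at the same vertex $z$ and, for every $m$, they start the same number of walks of length $m$ that reach $z$ for the first time at their last step.

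The simplest twins are two leaves with a common neighbour. The second theorem lists all ties, and describes the closest pairs that are not tied.

**Theorem 1.4.** *Under Assumption 1.1:*

**(I)** *Whp, for all $i\ne j$, we have $v_1(i)=v_1(j)$ if and only if $i,j$ are twins or both lie outside the largest component. There is a constant $s$ such that, whp, every tie between positive entries comes from twins in pendant trees with at most $s$ vertices.*

**(II)** *Let $\Lambda=\int_{\mathbb R}\big(\sum_if_i\big)^2$. Then $\Lambda\asymp d^{-1/2}\,\#\{(i,j):|d_i-d_j|\le\sqrt d\}$, and the point process*
$$\sum_{i<j:\ U_i\ne U_j}\delta_{\Lambda|U_i-U_j|}$$
*converges weakly to the Poisson process with rate 1 on $[0,\infty)$.*

For equal weights the answers are explicit.

**Corollary 1.5.** *Suppose that $d_i=d$ for all $i$, and that (D1) holds. Let $y\in[-\infty,\infty]$, with the limits below extended by continuity.*

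**(I)** *If $d-\frac12\log n-\log\log n\to y$, then*
$$\mathbb P(\text{the positive entries of }v_1\text{ are distinct})\to\exp\big(-\tfrac18e^{-2y}\big).$$

**(II)** *If $d-\log n\to y$, then*
$$\mathbb P(\text{all entries of }v_1\text{ are distinct})\to(1+e^{-y})\exp(-e^{-y}).$$

**(III)** *The smallest non-zero difference $\mathrm{gap}_n$ between entries of $v_1$ satisfies*
$$\frac{n^{5/2}d^{1/2}}{2\sqrt\pi}\Big(\sum_{m\in\mathbb Z}e^{-4\pi^2m^2}\Big)\,\mathrm{gap}_n\ \overset{w}{\longrightarrow}\ \mathrm{Exp}(1).$$

**(IV)** *For fixed $K$, uniformly over intervals $B\subset[d^{2/3},\infty)$ of length at least $n^{-K}$,*
$$\mathbb P\big(d\sqrt n\,v_1(i)\in B\big)=\int_B\frac{e^{-(u-d)^2/2d}}{\sqrt{2\pi d}}\,\Theta(u)\,du+o\Big(\frac{|B|}{\sqrt d}\Big),$$
*where $\Theta(u)=1+2\sum_{m\ge1}(-1)^me^{-2\pi^2m^2}\cos(2\pi mu)$.*

### 1.3. Discussion

**1.** Theorem 1.4(I) shows that whp the vertices of the 2-core have distinct centralities. In the Erdős-Rényi case the giant component is strictly ranked already at about half the connectivity threshold.

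**2.** Theorem 1.2(I) implies that $(U_i-d_i)/\sqrt{\kappa d_i}$ is asymptotically standard normal, which is the central limit theorem of [7] for $v_1$. The Gaussian local version of that statement fails for the Erdős-Rényi random graph. There $U_i$ is close to $\deg(i)-\frac12$ plus a standard normal noise, and this noise does not quite erase the lattice: $\Theta$ oscillates with amplitude about $5\times10^{-9}$. A theta function also arises from two competing scales in the local law of arithmetic progression counts [16].

**3.** The event $E_I$ cannot be omitted for all boxes when $d=O(\log n)$. A vertex is then isolated with probability at least $n^{-C}$, so $U_i$ has an atom of that size at 0.

**4.** We bound characteristic functions by decoupling. This technique was developed for subgraph counts in [3, 6, 10, 16], and Section 2.4 adapts it. It reaches resolution $d^{-K}$, which for logarithmic $d$ is far from $n^{-2}$. The main new step is in Section 2.5. There we resample edges placed far apart along long paths, so that a difference operator of bounded order detects an effect of any prescribed polynomial size.

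**5.** We do not treat $d=o(\log n)$, $d=n^{1-o(1)}$, or unbounded inhomogeneity.

## 2. Proof of Theorem 1.2

Let $\vec d=(d_i)$, $x=(x_i)$, $w=\vec d/\sqrt{m_2}$ and $H=A-\mathbb E[A]$, so that $A=\ell ww^t+H$. Fix $I$ with $|I|=k$. For $t\in\mathbb R^I$, write $|t|=\max_i|t_i|$. Put
$$\gamma=\epsilon/2,\qquad\delta=\gamma/10,\qquad T=d^\delta .$$
Both $\sqrt{d/n}$ and $d^{-1/2}$ are at most $d^{-\gamma}$. We write $X\prec a$, or $X=O_\prec(a)$, if $\mathbb P(|X|>d^\eta a)=O(d^{-K})$ for all $\eta,K>0$. This holds when $\|X\|_{L^p}\le C_pa$ for every $p$.

Sections 2.1 and 2.2 contain preparations. Sections 2.3 to 2.5 treat the characteristic function of $U_I$ for $|t|$ up to $T$, up to $d^Q$ and up to $n^K$, respectively. Section 2.6 inverts the Fourier transform.

We use Esseen's inequality: a finite measure $\nu$ on $\mathbb R^k$ gives a cube of side $a$ mass at most $Ca^k\int_{|t|\le1/a}|\hat\nu(t)|\,dt$.

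### 2.1. A priori bounds

**Lemma 2.1.** *For every $K$ there are constants $c,C,s$ such that, with probability $1-O(n^{-K})$:*

(a) *$\|H\|\le C\sqrt d$, and all degrees are at most $Cd$;*

(b) *$c(\deg(j)-s)\le U_j\le C\deg(j)$ for all $j$;*

(c) *exactly one component $\mathcal C$ has more than $s$ vertices, $U_j\ge d^{-s}$ on $\mathcal C$, and $U_j=0$ outside $\mathcal C$.*

*Proof.* By [12, Theorem 5.2], a graph with independent edges and $n\max p_{ij}\le D$, where $D\ge c\log n$, satisfies $\|A-\mathbb E[A]\|\le C(K,c)\sqrt D$ with probability at least $1-n^{-K}$. Loops change the norm by at most 1. Together with Chernoff's bound this gives (a). Call this event $\Omega$. On $\Omega$ we have $\lambda_1=\ell+O(\sqrt d)$, all other eigenvalues are $O(\sqrt d)$, and $\|v_1-w\|=o(1)$.

We continue with a leave-out argument in the spirit of [1]. For a set $S$ of bounded size, let $H^S$ be $H$ with the rows and columns in $S$ set to zero. Let $v^S$ be the top unit eigenvector of $\ell ww^t+H^S$, with $\langle v^S,w\rangle\ge0$. It is independent of the edges that meet $S$. On $\Omega$, the eigenvalue equation gives $|(Hv_1)_j|\le Cd\|v_1\|_\infty$, and so $\|(H-H^S)v_1\|\le C|S|d\|v_1\|_\infty$. Since the spectral gap is of order $d$,
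$$\|v_1-v^S\|\le C|S|\,\|v_1\|_\infty .\tag{2.1}$$

Take $S=\{j\}$ and $\eta>0$. At most $n/L^2$ entries of $v^S$ exceed $L/\sqrt n$ in modulus. The probability that $j$ is adjacent to $\eta d$ of them is at most $(C/\eta L^2)^{\eta d}$, which is below $n^{-K-1}$ for a large constant $L$. Outside this event,
$$\lambda_1v_1(j)\le\sum_lA_{jl}v^S(l)+\sqrt{\deg(j)}\,\|v_1-v^S\|\le \frac{CLd}{\sqrt n}+C(\eta d+\sqrt d)\|v_1\|_\infty .$$
For small $\eta$ we get $\|v_1\|_\infty\le C/\sqrt n$. The eigenvalue equation now gives the upper bound in (b).

Next take $|S|=s+1$. When $\|H^S\|\le C\sqrt d$, the set $B=\{l\notin S:v^S(l)\ge w_l/2\}$ has at least $n/2$ elements. If $j\in S$ has at least $cd$ neighbours in $B$, then (2.1) gives
$$\lambda_1v_1(j)\ge\sum_{l\in B}A_{jl}v_1(l)\ge (c'd-Cs\sqrt d)/\sqrt n .$$
Hence $U_j\ge c''d$, with $c''$ independent of $s$. Call a vertex *light* if $U_j<c''d$. Given $H^S$, each $j\in S$ has fewer than $cd$ neighbours in $B$ with probability at most $e^{-cd}$. These events are independent of each other and of the edges inside $S$.

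On the events already obtained, the probability that some connected set of $s+1$ vertices contains $s$ light vertices is therefore at most $C_sn(de^{-cd})^s$. For large $s$ this is $O(n^{-K})$. Otherwise every vertex has fewer than $s$ light neighbours, which gives the lower bound in (b). Also, every vertex of a component with more than $s$ vertices is within distance $s$ of a vertex that is not light, and so has $U_j\ge c''d\lambda_1^{-s}\ge d^{-s}$. Since $\lambda_1$ is simple, $v_1$ is supported on one component, which has at least $\lambda_1$ vertices. This proves (c). ∎

### 2.2. Expansion of the principal eigenvector

**Lemma 2.2.** *Let $M$ be a symmetric matrix with independent centred entries bounded by 1. Partition the pairs of indices into classes, and let $M_a$ be the part of $M$ in class $a$. Suppose that $\max_j\sum_l\mathbb E[(M_a)_{jl}^2]\le D_a$, where $D_a\ge1$. Then, for deterministic $y$,*
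$$\|(M_{a_1}\cdots M_{a_m}y)_j\|_{L^p}\le C_{m,p}\,\|y\|_\infty\,(D_{a_1}\cdots D_{a_m})^{1/2}.$$

*Proof.* For even $p$, expand the $p$-th moment over $p$ walks from $j$, and group the terms by the pattern of coincidences among their vertices. Only patterns in which every edge is used at least twice contribute. Bound the moment of each edge of a spanning tree by its variance, and the other moments by 1. Summing from the leaves towards $j$ gives a factor $D_a$ for each tree edge of class $a$. The number of these edges is at most $p/2$ times the number of occurrences of $a$ among $a_1,\dots,a_m$. ∎

Let $h=H/\ell$ and $\mu_j=\langle w,h^jw\rangle$. On $\Omega$, as in [7, 8], the number $z=\lambda_1/\ell$ and the vector $U$ satisfy
$$z=\sum_{j\ge0}\mu_jz^{-j},\qquad U=\beta\sum_{m\ge0}z^{-m}h^m\vec d,\qquad\beta^{-2}=\sum_{j\ge0}(j+1)\mu_jz^{-j}.$$
Replace $\mu_j$ by $\tau^j\mu_j$, where $\tau$ is complex and $|\tau|\,\|h\|\le1/100$. By Rouché's theorem, the first equation has a unique solution with $|z-1|<\frac12$. Both $z$ and $\beta$ are analytic in $\tau$.

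Let $\pi_{m,j}$ be the coefficient of $\tau^j$ in $\beta z^{-m}$. It is a fixed polynomial in $\mu_1,\dots,\mu_j$, homogeneous of degree $j$ in $h$. We have $\pi_{m,0}=1$, and Cauchy's estimate gives $|\pi_{m,j}|\le2^{m+1}(100\|h\|)^j$. Thus, on $\Omega$,
$$U_i=\sum_{r\ge0}P_i^{(r)},\qquad P_i^{(r)}=\sum_{m+j=r}\pi_{m,j}\,(h^m\vec d)_i .\tag{2.2}$$
Lemma 2.2 gives $P_i^{(r)}\prec d^{1-r/2}$. For $j\notin I$ and $i\in I$, define
$$\zeta_j=\frac1\ell\sum_{l\notin I}H_{jl}x_l,\qquad L_i=d_i+b_i+\sum_{j\in I}H_{ij}x_j+\sum_{j\notin I}H_{ij}(x_j+\zeta_j).$$

**Lemma 2.3.** *For fixed $J$,*
$$\Big\|\Big(U_i-\sum_{r\le J}P_i^{(r)}\Big)\mathbf 1_\Omega\Big\|_{L^2}\le Cd^{(1-J)/2}.\tag{2.3}$$
*Moreover, $U_i-d_i\prec\sqrt d$ and $U_i-L_i\prec d^{-\gamma}$.*

*Proof.* Let $C_0\sqrt d$ be the bound for $\|H\|$ on $\Omega$, and let $\xi\in\mathbb C$ with $|\xi|=2C_0\sqrt d$. With a prime denoting deletion of the index $i$, Schur's formula gives
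$$\big((\xi-H)^{-1}\vec d\big)_i=(\xi-H)^{-1}_{ii}\Big(d_i+\sum_{j\ne i}H_{ij}\big((\xi-H')^{-1}\vec d\,'\big)_j\Big).$$
Given $H'$ with $\|H'\|\le C_0\sqrt d$, the last sum has second moment at most $C(d/n)\|\vec d\|^2/d\le Cd^2$. Integrating against $\xi^m$ over the circle, we obtain
$$\|(h^m\vec d)_i\mathbf 1_\Omega\|_{L^2}\le Cd\,(C/\sqrt d)^m\qquad\text{for all }m.$$
Together with the bound on $\pi_{m,j}$, this proves (2.3). Taking $J$ arbitrarily large, we find that $U_i=\sum_{r\le2}P_i^{(r)}+O_\prec(d^{-1/2})$. In particular, $U_i-d_i\prec\sqrt d$. The first terms are $P_i^{(0)}=d_i$ and
$$P_i^{(1)}=(Hx)_i-\mu_1d_i,\qquad P_i^{(2)}=\ell^{-1}(H^2x)_i-2\mu_1(Hx)_i+\big(\tfrac52\mu_1^2-\tfrac32\mu_2\big)d_i .$$

By Rosenthal's inequality,
$$\langle y,Hy'\rangle\prec\sqrt{nd}\qquad\text{for deterministic }y,y'\text{ with bounded entries}.\tag{2.4}$$
Hence all terms containing $\mu_1$ are $O_\prec(d^{-\gamma})$.

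By Talagrand's inequality [4], a convex 1-Lipschitz function of independent bounded variables has sub-Gaussian fluctuations of order 1. Apply this to $\|Hw\|$, and note that $\mathbb E\|Hw\|^2=\kappa\ell(1+O(d/n))$. This gives $\mu_2d_i=\kappa x_i+O_\prec(d^{-\gamma})$.

It remains to split $\ell^{-1}\sum_{j,l}H_{ij}H_{jl}x_l$. The terms with $j,l\notin I$ give $\sum_{j\notin I}H_{ij}\zeta_j$. Those with $j\in I$ give $O_\prec(d^{-1/2})$. For $l\in I$, the sum $\sum_{j\notin I}H_{ij}H_{jl}$ has independent bounded terms and variance $O(d)$. Its mean is $d_i(1+O(d/n))$ if $l=i$, and 0 otherwise. These terms therefore give $x_i^2+O_\prec(d^{-\gamma})$. ∎

### 2.3. Low frequencies

For real $t$, put $V_i(t)=\sum_jp_{ij}(1-\cos tx_j)$. Since $\sum_jp_{ij}x_j=d_i$,
$$\hat f_i(t)=\exp\Big(\mathrm it(d_i+b_i)+\sum_jp_{ij}\big(e^{\mathrm itx_j}-1-\mathrm itx_j\big)-\tfrac12\kappa x_it^2\Big),\tag{2.5}$$
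and $|\hat f_i(t)|=e^{-V_i(t)-\kappa x_it^2/2}$. For fixed $c>0$, Jensen's inequality gives
$$\int e^{-V_i(t)/2-ct^2}dt\le\sum_j\frac{d_j}{m_1}\int e^{-d_i(1-\cos tx_j)/2-ct^2}dt\le\frac C{\sqrt d}.\tag{2.6}$$

The variable (1.1) is the sum of two i.i.d. halves. By (2.6), their density is at most $C/\sqrt d$. Each differs from $d_i/2$ by $O(\sqrt d)$ in every $L^p$. If their sum is $u$, then one of them differs from $d_i/2$ by at least $|u-d_i|/2$. Hence, for every $m$,
$$f_i(u)\le C_md^{-1/2}\big(1+|u-d_i|/\sqrt d\big)^{-m}.\tag{2.7}$$

**Lemma 2.4.** *For every $K$, uniformly in $|t|\le T$,*
$$\mathbb E\big[e^{\mathrm i\langle t,L\rangle}\big]=\big(1+O(d^{-\gamma/2})\big)\prod_{i\in I}\hat f_i(t_i)+O(d^{-K}).$$

*Proof.* We have
$$\sum_{j\notin I}p_{ij}\zeta_j^2=\kappa x_i+O_\prec(d^{-\gamma}),\qquad\sum_{j\notin I}p_{ij}|\zeta_j|^m\prec d^{1-m/2}.\tag{2.8}$$
Indeed, the first sum has mean $\kappa x_i(1+O(d/n))$, and its square root is convex and $Cd^{-1/2}$-Lipschitz in the entries of $H$. The second bound follows from Lemma 2.2.

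The edges inside $I$ are independent of the rest, and contribute a factor $1+O(Td/n)$. Given $\zeta$, the remaining sums in $L$ are independent. Their characteristic functions are
$$\chi_i=\prod_{j\notin I}e^{-\mathrm it_ip_{ij}y_j}\big(1+p_{ij}(e^{\mathrm it_iy_j}-1)\big),\qquad y_j=x_j+\zeta_j .$$

Suppose first that $V_i(t_i)\ge d^{3\delta}$ for some $i$. Use $1-\cos(a+b)\ge\frac12(1-\cos a)-\frac12b^2$ and (2.8). With probability $1-O(d^{-K})$ we get $|\chi_i|\le\exp(-cd^{3\delta})$. Both sides of the claim are then $O(d^{-K})$.

Suppose now that $V_i(t_i)<d^{3\delta}$ for all $i$. Write $t$ for $t_i$, and let the following sums run over $j\notin I$. Then
$$\log\chi_i=\sum p_{ij}\big(e^{\mathrm ity_j}-1-\mathrm ity_j\big)+O_\prec(d^{3\delta}d/n).$$
The difference between this sum and the same sum with $x_j$ in place of $y_j$ is
$$-\frac{t^2}2\sum p_{ij}\zeta_j^2+\mathrm it\sum p_{ij}(e^{\mathrm itx_j}-1)\zeta_j-\frac{t^2}2\sum p_{ij}(e^{\mathrm itx_j}-1)\zeta_j^2+O\Big(|t|^3\sum p_{ij}|\zeta_j|^3\Big).$$
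By (2.8), the first term is $-\frac12\kappa x_it^2+O_\prec(T^2d^{-\gamma})$, and the last is $O_\prec(T^3d^{-1/2})$. By (2.4), the second is $O_\prec(T\sqrt{d/n})$. By Cauchy-Schwarz, the third is $O_\prec(T^2\sqrt{V_i(t)/d})$. All errors are $O_\prec(d^{3\delta-\gamma})$, and so are the terms with $j\in I$ in (2.5). The claim follows by taking expectations. ∎

### 2.4. Intermediate frequencies

Let $\Phi$ be a real function of independent blocks of variables $Y_0,\dots,Y_q$. Take two independent copies $Y_a^0,Y_a^1$ of each block with $a\ge1$, and put
$$\Delta\Phi=\sum_{\omega\in\{0,1\}^q}(-1)^{\omega_1+\dots+\omega_q}\,\Phi(Y_0,Y_1^{\omega_1},\dots,Y_q^{\omega_q}).$$
Applying Cauchy-Schwarz $q$ times gives the decoupling inequality (compare [3] and [16, Lemma 2.9])
$$\big|\mathbb E[e^{\mathrm i\Phi}]\big|^{2^q}\le\mathbb E\big[e^{\mathrm i\Delta\Phi}\big].\tag{2.9}$$
The operator $\Delta$ annihilates every term that fails to depend on one of $Y_1,\dots,Y_q$.

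**Lemma 2.5.** *For all $Q,K$, we have $\mathbb E[e^{\mathrm i\langle t,U_I\rangle}]=O(d^{-K})$ uniformly in $d^{\delta/2}\le|t|\le d^Q$.*

*Proof.* Choose $i$ with $|t_i|=|t|$. Put $\eta=\delta/16$, $b=\log_d|t|+1-\eta$, $q=\lceil8b/7\rceil$ and $D=d^{2-2b/q}$. Then $q$ is bounded, and
$$|t|\,d\,(\sqrt D/d)^q=d^\eta,\qquad d^{1/4}\le D\le d^{1-2\eta}.\tag{2.10}$$
For the last inequality, note that $b\ge1+7\eta$ covers the case $q=2$. If $q\ge3$, then $b>7/4$ and $D\le d^{5/6}$.

Let $W_0=\{i\}$, and choose disjoint sets $W_1,\dots,W_q\subset[n]\setminus I$ of size $\lceil nD/d\rceil$. For $1\le a\le q$, let $H_a$ be the part of $H$ between $W_{a-1}$ and $W_a$. Let $H_0$ be the rest. These are the blocks. Lemma 2.2 applies with $D_0=d$ and $D_a=CD$.

By (2.3), we may replace $\langle t,U_I\rangle$ by $\Phi=\sum_{j\in I}t_j\sum_{r\le J}P_j^{(r)}$ for a large fixed $J\ge q$. Insert $H=\sum_aH_a$. This writes $\Phi$ as a bounded combination of terms
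$$t_j\,\ell^{-r}\,(H_{a_1}\cdots H_{a_m}\vec d)_j\prod\langle w,H_{\cdot}\cdots H_{\cdot}w\rangle,$$
with $r$ matrices in total. Only terms that contain all of $H_1,\dots,H_q$ survive $\Delta$. There are three kinds.

- If $r>q$, the term is $O(d^{\eta-1/2})$ in every $L^p$, by Lemma 2.2 and (2.10).
- If $r=q$ and there is a non-trivial inner product, its outer sum runs over only $O(nD/d)$ vertices. The term is $O(d^\eta D/d)$ in every $L^p$.
- If $r=q$ and there is no inner product, the term vanishes unless $j=i$ and the matrices appear in the order $1,\dots,q$.

Consequently, with $X_a=H_a^0-H_a^1$,
$$\Delta\Phi=Y+\mathcal R,\qquad Y=t_i\ell^{-q}(X_1\cdots X_q\vec d)_i,\qquad\|\mathcal R\|_{L^p}\le C_pd^{-\eta}.$$
Replace $e^{\mathrm i\mathcal R}$ by a Taylor polynomial $\Pi$ of large fixed order. The error in $L^1$ is an arbitrarily large negative power of $d$. Also $\|\Pi\|_{L^2}\le C$, and $\Pi$ has bounded degree $J'$ in the edge variables. It remains to bound $\mathbb E[e^{\mathrm iY}\Pi]$.

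Condition on everything except the two copies of block $q$. Let $y$ be row $i$ of $X_1\cdots X_{q-1}$, which is supported on $W_{q-1}$. Then $Y=\sum_e\theta_e(X_q)_e$, where $e=(j,l)\in W_{q-1}\times W_q$ and $\theta_e=t_i\ell^{-q}y_jd_l$. Write each factor of $e^{\mathrm iY}$ as its mean
$$c_e=1-2p_e(1-p_e)(1-\cos\theta_e)$$
plus a centred variable with variance $1-c_e^2$, and expand the product. Terms with more than $J'$ centred factors are orthogonal to $\Pi$. The sum of the other terms has squared $L^2$-norm
$$\sum_{|S|\le J'}\prod_{e\in S}(1-c_e^2)\prod_{e\notin S}c_e^2\le2^{J'}e^{-V/2},\qquad V=\sum_e(1-c_e^2).$$
Hence $|\mathbb E[e^{\mathrm iY}\Pi]|^2\le C\,\mathbb E[e^{-V/2}]$.

Lemma 2.2, applied to the $(i,i)$ entry of $X_1\cdots X_{q-1}X_{q-1}\cdots X_1$, gives $\|y\|^2\prec D^{q-1}$. Thus $\max_e|\theta_e|\prec d^\eta D^{-1/2}\le d^{\eta-1/8}$. When this maximum is at most 1,
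$$V\ge c\sum_ep_e\theta_e^2\ge cd^{2\eta}\,\|y\|^2D^{1-q}.$$

Finally, let $y'$ be a fixed unit row vector on $W_{a-1}$. Then $\|y'X_a\|^2$ is a sum of $|W_a|$ independent non-negative variables $\xi_l$, with $\mathbb E[\xi_l]\asymp d/n$ and $\mathbb E[\xi_l^2]\le Cd/n$. Such a sum is below half its mean with probability at most
$$\exp\Big(-\frac{(\sum_l\mathbb E[\xi_l])^2}{8\sum_l\mathbb E[\xi_l^2]}\Big)\le e^{-cD}.$$
By induction, $\|y\|^2\ge cD^{q-1}$ with probability $1-Ce^{-cD}$. So $V\ge cd^{2\eta}$ outside an event whose probability is smaller than every power of $d$. The claim follows from (2.9). ∎

### 2.5. High frequencies

We generate the graph in two rounds. Independently, each pair $i\ne j$ is *solid* with probability $p_{ij}/2$, *optional* with probability $p_{ij}$, and absent otherwise. Loops are solid with probability $p_{ii}$. Each optional edge receives a fair coin. The graph $A$ consists of the solid edges and the optional edges whose coin shows heads.

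Let $\Gamma$ be the labelled graph of all solid and optional edges. Distances and balls refer to $\Gamma$. A vertex is *regular* if it has at least $\epsilon d/4$ solid neighbours and at least $\epsilon d/4$ optional neighbours.

**Lemma 2.6.** *For every $K$ there are $C,s$ such that each of the following holds with probability $1-O(n^{-K})$:*

(a) *all degrees in $\Gamma$ are at most $Cd$;*

(b) *every connected set of $s+1$ vertices in $\Gamma$ contains at least two regular vertices;*

(c) *for a given $R\ge1$ with $d^{5R}\le n$, every ball of radius $R$ spans at most $C$ edges outside its breadth-first tree.*

*Proof.* Part (a) is Chernoff's bound. For (b), use the edges inside the set to connect it, and the edges leaving it to test regularity. The expected number of exceptional sets is at most $C_sn(de^{-cd})^s$.

For (c), part (a) shows that the ball has at most $n^{1/4}$ vertices. Given a breadth-first tree of this size, the number of further edges is dominated by a binomial variable with mean $Cdn^{-1/2}\le n^{-1/4}$. A union bound over the centres completes the proof. ∎

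Fix $s$. A *gate* for $i\in I$ is a regular vertex $z$ that is joined to $i$ by a path in $A$ of length $\operatorname{dist}(i,z)\le s$, and satisfies
$$\operatorname{dist}(i,z)<\operatorname{dist}(j,z)\qquad\text{for all }j\in I\setminus\{i\}.$$
Let $\mathcal F$ be generated by $\Gamma$ and the coins of the edges that have an endpoint within distance $s$ of $I$.

**Proposition 2.7.** *For all $K,s\in\mathbb N$ there is a $Q$ with the following property. Let $d^Q\le|t|\le n^K$ and $|t_i|=|t|$. Let $E\in\mathcal F$ be an event on which $i$ has a gate. Then*
$$\big|\mathbb E\big[e^{\mathrm i\langle t,U_I\rangle}\mathbf 1_E\big]\big|\le C|t|^{-K}\,\mathbb P(E)+Cn^{-K^2}.$$

*Proof.* Increase $s$ if necessary, so that Lemmas 2.1 and 2.6 hold with exponent $K^2$. Put $q=40(K+1)+1$ and $\eta=1/(100q)$. Let $r$ be the least integer with $|t|d\le d^{r(q-\eta/8)}$, and put
$$\rho=d^{-r},\qquad R=8r,\qquad M=\lceil\rho^{-\eta}\rceil .$$
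Since $r\ge Q/q$, a large $Q$ ensures that $r\ge\max\{8q/\eta,10(s+1)\}$. The minimality of $r$ then gives
$$\rho^{\eta/4}\le|t|d\rho^q\le\rho^{\eta/8},\qquad\text{and hence}\qquad|t|^{1/q}\le\rho^{-1}\le n^{1/40}.\tag{2.11}$$
In particular, $d^{5R}\le n$, and $r\le\log n/\log d=o(d)$. Note also that $C^r=\rho^{o(1)}$.

Condition on $\mathcal F$, and suppose that $E$ and the conclusions of Lemma 2.6 hold.

**Step 1: Choice of the edges to be resampled.** Define a walk $(S_0,\dots,S_{qr})$ as follows. It starts at $i$ and follows a path as in the definition to a gate $z$. After that, each step goes to a uniformly chosen regular neighbour. It uses an optional edge when the number of the step is a multiple of $r$, and a solid edge otherwise. By Lemma 2.6(b), each random step has at least $cd$ choices. The vertices $S_{ar-1},S_{ar}$, for $1\le a\le q$, are called *marked*.

Call a random step *bad for* a vertex $y$ if it starts within distance $R$ of $y$ and does not increase the distance to $y$. By Lemma 2.6(c), this has conditional probability at most $C/d$. If $m\le m'$ are times from the arrival at $z$ onwards, then by induction
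$$\operatorname{dist}(S_{m'},y)\ge\min\{\operatorname{dist}(S_m,y)+m'-m,\,R\}-2\,\#\{\text{steps in between that are bad for }y\}.\tag{2.12}$$

Call the walk *straight* if no random step is bad for a vertex of $I$, or for a marked vertex already reached. This has probability $1-O(r/d)\ge\frac12$. Take $M$ independent walks conditioned to be straight. The probability that one of them makes at least $r/10$ bad steps for some marked vertex of another is at most
$$4qM^2\,2^{qr}(C/d)^{r/10}=\rho^{1/10-2\eta+o(1)}<1 .$$
Fix, in an $\mathcal F$-measurable way, a family of straight walks for which this does not happen.

Let $e_{\alpha,a}$ be the optional edge used at step $ar$ of walk $\alpha$. We call it a *switch*, and call its endpoints, in the order traversed, its *entrance* and *exit*. From (2.12) and the definition of a gate we obtain:

- The entrance of $e_{\alpha,1}$ is at distance $r-1$ from $i$. All other distances between $I$ and the endpoints of $e_{\alpha,1}$ are at least $r$.
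- The entrance of $e_{\alpha,a+1}$ is at distance $r-1$ from the exit of $e_{\alpha,a}$. All other distances between their endpoints are at least $r$.
- All remaining distances between different switches, or between $I$ and a switch, are at least $2r-2-2s-r/5\ge1.6r$.

Thus the $N=qM$ switches are vertex-disjoint, and their coins have not been revealed. The distances $r-1$ above are realised by paths that belong to $A$ for every value of the unrevealed coins.

Condition further on all coins other than those of the switches. The graph is now uniform on a set of $2^N$ graphs. The probability that none of them satisfies Lemma 2.1 is $O(n^{-K^2})$. Otherwise, fix one that does. Call it $A_*$, and let $(\lambda_*,v_*)$ be its principal eigenpair. Then
$$A=A_*+Z,\qquad Z=\sum_e\sigma_eZ_e,$$
where $\sigma$ is uniform on $\{0,1\}^N$, and $Z_e$ is plus or minus the adjacency matrix of the switch $e$. We have $\|Z\|\le1$ and $\|v_*\|_\infty\le C/\sqrt n$. Since marked vertices are regular, Lemma 2.1(b) gives $v_*\asymp n^{-1/2}$ on the set $W$ of marked vertices.

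**Step 2: The Green function.** For $|\nu|\le1$, let
$$G(\nu)=(\lambda_*+\nu-A_*)^{-1}\ \text{ on }v_*^\perp,\qquad G(\nu)v_*=0,$$
and write $G=G(0)$. Then $\|G(\nu)\|\le C/d$, and $G=\sum_{m\ge0}\lambda_*^{-m-1}(A_*^m-\lambda_*^mv_*v_*^t)$. The terms with $m>R$ have total norm at most $(C/\sqrt d)^R=\rho^{4+o(1)}$. The rank-one parts with $m\le R$ contribute $O(1/n)$ to each entry. Hence
$$G_{jl}=\sum_{m\le R}\lambda_*^{-m-1}(A_*^m)_{jl}+O(\rho^3).\tag{2.13}$$

Consider the walks in $\Gamma$ from $j$ to $l$, of length at most $R$, in which $a$ steps preserve the distance to $l$ and $b$ steps increase it. Their length is $\operatorname{dist}(j,l)+a+2b$. There are at most $R^{a+b}$ positions for these steps, and at most $C^a(Cd)^b$ ways to make them. The other steps form at most $a+b+1$ runs towards $l$. Given its start and length, each run is determined by the set of non-tree edges that it uses, and so has at most $2^C$ possibilities. Since $R=o(d)$, the series $\sum_{a,b}(CR/d)^{a+b}$ is bounded. Therefore
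$$|G_{jl}|\le C\lambda_*^{-\operatorname{dist}(j,l)-1}+C\rho^3.\tag{2.14}$$
For the pairs at distance $r-1$ in Step 1, (2.13) and (2.14) give $G_{jl}\asymp\lambda_*^{-r}=\rho^{1+o(1)}$. For pairs at distance at least $1.6r$, we get $|G_{jl}|\le\rho^{3/2}$.

**Step 3: Dependence of the eigenvector on the switches.** For a function $F=\sum_SF_S\prod_{e\in S}\sigma_e$ on the cube, and $b\ge1$, put
$$|F|_b=\sum_S|F_S|\,b^{|S|}.$$
This norm is submultiplicative and dominates the supremum norm. In this step we take $b=\rho^{-1+2\eta}$. For a vector $\xi$ of such functions, indexed by $W$, let $|\xi|_b=\sum_{l\in W}|\xi_l|_b$.

Write the restriction of $G$ to $W$ as $G^{\rm d}+G^{\rm o}$, where $G^{\rm d}$ consists of the $2\times2$ blocks of the switches. Then
$$\mathsf T:=(1-ZG^{\rm d})^{-1}Z=\sum_e\sigma_e\mathsf T_e,$$
where $\mathsf T_e=Z_e+O(1/d)$ is supported on the block of $e$. Consider the equation on $W$
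$$\xi=\mathsf Tv_*+\mathsf TG^{\rm o}\xi+\mathsf T(G(\nu)-G)\xi,\qquad\nu=\langle v_*,\xi\rangle,\tag{2.15}$$
in the ball $|\xi|_b\le\rho^{-1}n^{-1/2}$.

The first term has norm at most $CNbn^{-1/2}\le C\rho^{-1+\eta}n^{-1/2}$. The map $\mathsf TG^{\rm o}$ has norm at most
$$\vartheta:=CNb\lambda_*^{-r}=\rho^{\eta+o(1)}.$$
In the ball, $|\nu|_b\le C\rho^{39}$ by (2.11). Since $G(\nu)=\sum_{m\ge0}(-\nu)^mG^{m+1}$, the last term in (2.15) vanishes at $\xi=0$ and has Lipschitz constant at most $\rho^{30}$. So the right-hand side is a contraction of the ball, and (2.15) has a solution.

For each $\sigma$, the vector $y=v_*+G(\nu)\xi$ satisfies $Zy=\xi$ and $(\lambda_*+\nu-A_*)y=\xi$. It is thus an eigenvector of $A$ with eigenvalue $\lambda_*+\nu$. This is the principal eigenvalue, because the others are $O(\sqrt d)$. Hence $v_1=y/\|y\|$. Moreover, $\|y\|^2-1=\langle\xi,G(\nu)^2\xi\rangle$ has norm $O(\rho^{38})$. Therefore, in the norm $|\cdot|_b$,
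$$v_1(j)=v_*(j)+\sum_{m\ge1}\big(G(\mathsf TG^{\rm o})^{m-1}\mathsf Tv_*\big)_j+O(\rho^{10}n^{-1/2}),\qquad j\in I .$$

Expand the $m$-th term over sequences $e_1,\dots,e_m$ of switches in which consecutive switches differ. Bound each entry of $G$ by $C\lambda_*^{-r}$ and each $\sigma_e$ by $b$. This bounds the total norm of these sequences by $C(C\vartheta)^mn^{-1/2}$. A sequence that jumps a distance of at least $1.6r$, including the initial jump from $j$, gains a factor $\rho^{1/2+o(1)}$. A sequence that repeats a switch gains a factor $b^{-1}$. By Step 1, the only other sequences are $e_{\alpha,1},\dots,e_{\alpha,m}$. We conclude that
$$\langle t,U_I\rangle=\text{const}+\sum_{\alpha=1}^M\sum_{m=1}^q\tau_{\alpha,m}\,\sigma_{\alpha,1}\cdots\sigma_{\alpha,m}+\mathcal R,\qquad|\mathcal R|_b\le C|t|d\rho^{1/3},\tag{2.16}$$
where $\sigma_{\alpha,a}$ is the variable of $e_{\alpha,a}$.

The coefficient $\tau_\alpha:=\tau_{\alpha,q}$ is a sum of boundedly many products. One of them starts at $i$ and crosses every switch from its entrance to its exit. Its modulus is of order $|t|d\lambda_*^{-qr}$. Every other product contains a diagonal entry of some $\mathsf T_e$, or an entry of $G$ at distance at least $r$. It is therefore smaller by a factor $O(1/d)$. By (2.11),
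$$\rho^{\eta/3}\le|\tau_\alpha|\le1.\tag{2.17}$$

**Step 4: Decoupling.** Apply (2.9) with the blocks $(\sigma_{\alpha,a})_{\alpha\le M}$, $1\le a\le q$. By (2.16),
$$\Delta\langle t,U_I\rangle=Y+\Delta\mathcal R,\qquad Y=\sum_\alpha\tau_\alpha\prod_{a=1}^q(\sigma^0_{\alpha,a}-\sigma^1_{\alpha,a}).$$
Only monomials of degree at least $q$ survive $\Delta$. Thus, on the doubled cube,
$$|\Delta\mathcal R|_2\le2^q(2/b)^q|\mathcal R|_b\le C|t|d\rho^{q+1/3-2q\eta}\le1,$$
and so $|e^{\mathrm i\Delta\mathcal R}|_2\le e$.

The summands of $Y$ are independent. Their characteristic functions at 1 are $c_\alpha=1-2^{-q}(1-\cos\tau_\alpha)\in[\frac12,1]$. A monomial of degree $m$ involves at most $m$ values of $\alpha$, so its expectation against $e^{\mathrm iY}$ is at most $2^m\prod_\alpha c_\alpha$ in modulus. Summing over the monomials of $e^{\mathrm i\Delta\mathcal R}$ and using (2.17), we obtain
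$$\big|\mathbb E\big[e^{\mathrm i(Y+\Delta\mathcal R)}\big]\big|\le e\prod_\alpha c_\alpha\le C\exp(-c\rho^{-\eta/3}).$$
By (2.9) and (2.11), the conditional characteristic function is $O(|t|^{-K})$. Integrating over $E$, and adding the exceptional probabilities, proves the claim. ∎

### 2.6. Fourier inversion

**Proof of Theorem 1.2(I).** Let $\phi(t)=\mathbb E[e^{\mathrm i\langle t,U_I\rangle}\mathbf 1_{E_I}]$. We claim that, for every $K$,
$$|\phi(t)|\le C|t|^{-K}\qquad\text{for }T/2\le|t|\le n^K.\tag{2.18}$$

Take $Q\ge10K$ as in Proposition 2.7, with $s=1$. For $|t|\le d^Q$, use Lemma 2.5 and $\mathbb P(E_I^c)\le ke^{-cd}$. If $d^Q<|t|\le n^K$, then $d^{10}\le n$, and Lemma 2.6 applies with $R=2$. With probability $1-O(n^{-K^2})$, only boundedly many neighbours of $i$ are irregular or within distance 1 of $I\setminus\{i\}$. On $E_I$, some other neighbour of $i$ in $A$ is then a gate. So (2.18) follows from Proposition 2.7.

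Let $\psi$ be a Schwartz function on $\mathbb R^k$ with $\hat\psi=1$ for $|t|\le\frac12$ and $\hat\psi=0$ for $|t|\ge1$. Put $\psi_T(u)=T^k\psi(Tu)$ and
$$F(u)=\mathbb E\big[\psi_T(u-U_I)\mathbf 1_{E_I}\big].$$
By subdivision, we may assume that the sides of $B$ lie between $n^{-K}$ and $2n^{-K}$.

For any $K'$, mollification gives smooth functions $\chi^-\le\mathbf 1_B\le\chi^+$ with
$$\int(\chi^+-\chi^-)\le C|B|n^{-K'},\qquad|\hat\chi^\pm(t)|\le C_m|B|\,(1+n^{-K-K'}|t|)^{-m}\quad\text{for all }m .$$
The difference between $\mathbb E[\chi^\pm(U_I)\mathbf 1_{E_I}]$ and $\int\chi^\pm F$ is at most $C\int_{|t|\ge T/2}|\hat\chi^\pm\phi|$. Use (2.18), with a large exponent, up to $|t|=n^{K+K'+1}$, and use the decay of $\hat\chi^\pm$ beyond. Since $|F|\le CT^k$, we obtain
$$\mathbb P(U_I\in B,E_I)=\int_BF+O(|B|d^{-K'})\qquad\text{for every }K'.\tag{2.19}$$

We next compute $F$. Lemma 2.4 and (2.6) give
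$$\mathbb E[\psi_T(u-L)]=\prod_if_i(u_i)+O(d^{-k/2-\gamma/2}).$$
By Esseen's inequality, they also show that $L$ lies in any cube of side $1/T$ with probability at most $CT^{-k}d^{-k/2}$. When $|U_I-L|\le d^{\delta-\gamma}$, we have
$$|\psi_T(u-U_I)-\psi_T(u-L)|\le Cd^{2\delta-\gamma}\,T^k(1+T|u-L|)^{-k-1}.$$
Summing over cubes and using Lemma 2.3, we find that
$$F(u)=\prod_if_i(u_i)+O(d^{-k/2-\gamma/2}).\tag{2.20}$$

Let $u\in B$, $a=\max_i|u_i-d_i|$ and $\eta=\gamma/8k$. If $a\le d^{1/2+\eta}$, then $\prod_i\omega_i(u_i)\ge cd^{-k/2-\gamma/4}$. The claim follows from (2.19) and (2.20), because $\gamma/4=\epsilon/8$.

If $a>d^{1/2+\eta}$, then (2.7) shows that $\int_B\prod_if_i$ is within the allowed error. The same is true of the probability. For $a\le Cd$, we have $F=O(d^{-K'})$ on $B$ for every $K'$, because $U_i-d_i\prec\sqrt d$. For $a>Cd$, with $C$ large, the probability is smaller than any prescribed power of $n$ by Lemma 2.1, and it vanishes for $a>n^2$.

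Finally, in both cases named in the theorem, $\mathbb P(U_I\in B,E_I^c)$ is smaller than every power of $n$, and vanishes for $a>n^2$. In the first case this follows from $\mathbb P(E_I^c)\le ke^{-cd}$, and in the second from Lemma 2.1(b). ∎

**Proof of Theorem 1.2(II).** For $|t|\le\ell/d$ we have $V_i(t)\ge cdt^2$. Since $\sum_jp_{ij}x_j^2=\kappa d_i$, Taylor expansion of (2.5) and dominated convergence give
$$\sqrt d\int_{|t|\le\ell/d}|\hat f_i-\hat g_i|\to0 .$$
For fixed $t_0$, (2.6) gives $\sqrt d\int_{|t|>t_0}|\hat f_i|\le Ce^{-ct_0^2}$. For $\ell/d\le|t|\le t_0$ and $a=2\pi\ell/|t|$,
$$V_i(t)\asymp\frac1{nd}\sum_j\operatorname{dist}(d_j,a\mathbb Z)^2 .$$
Under (1.2), this tends to infinity uniformly. By (2.6), the middle range then contributes $o(d^{-1/2})$. Letting $t_0\to\infty$ proves sufficiency.

If (1.2) fails, then along a subsequence the expression is bounded at some $a\ge\eta d$. Necessarily $a\le2d$. At $t=2\pi\ell/a$ we have $|\hat f_i(t)|\ge c$ and $\hat g_i(t)\to0$, so $\|f_i-g_i\|_1\ge c/2$. Both densities are tight on the scale $\sqrt d$ around $d_i$. Hence $\sqrt d\,\|f_i-g_i\|_\infty$ stays away from 0 along the subsequence. ∎

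## 3. Proof of Theorem 1.4 and Corollary 1.5

Section 3.1 treats pairs in which neither vertex is small, by means of the local limit theorem. Section 3.2 treats the other pairs, by means of Proposition 2.7. Section 3.3 specialises to equal weights.

### 3.1. Pairs without a small vertex

Divide $[0,d]$ into $O(\sqrt d)$ intervals of length $\sqrt d$, and let $n_a$ be the number of weights in the $a$-th interval. Put $\bar\omega=\sum_i\omega_i$. Then
$$\Lambda\asymp\int\bar\omega^2\asymp d^{-1/2}\sum_an_a^2,\qquad \frac{cn^2}d\le\Lambda\le Cn^2,\qquad\frac{\|\bar\omega\|_\infty}\Lambda\le\frac{C\sqrt d}n .\tag{3.1}$$
For the upper bounds in the first statement, use $f_i\le C\omega_i$ and $\int\omega_i\omega_j\le C\omega_i(d_j)$. For the lower bound, note that each $f_i$ has mass at least $\frac12$ within $C\sqrt d$ of $d_i$. Apply Cauchy-Schwarz on the $C\sqrt d$-neighbourhood of each interval; these neighbourhoods have bounded overlap. The other two statements follow. So does the order of $\Lambda$ claimed in Theorem 1.4(II).

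**Lemma 3.1.** *The points $\Lambda|U_i-U_j|$, for $i<j$ with neither vertex small, converge to the Poisson process with rate 1. Whp none of them equals 0.*

*Proof.* Let $J\subset[0,\infty)$ be a finite union of bounded intervals, and let $X$ be the number of points in $J$. Put
$$a_{ij}=\iint\mathbf 1\{\Lambda|u-u'|\in J\}\,f_i(u)f_j(u')\,du\,du'.$$
Since $\|f_j'\|_\infty\le C$, we have $a_{ij}=2|J|\Lambda^{-1}\int f_if_j+O(\Lambda^{-2})$. By (3.1),
$$\sum_{i<j}a_{ij}\to|J|,\qquad\max_i\sum_ja_{ij}\to0 .\tag{3.2}$$
With $\omega$ in place of $f$, the first sum is $O(1)$.

We compute the $m$-th factorial moment of $X$. Theorem 1.2(I) applies to unions of grid cubes of side $n^{-3}$. Approximating the relevant events from inside and outside by such unions only moves the endpoints of $J$ by $o(1)$. By (3.2), the $m$-tuples of vertex-disjoint pairs contribute $|J|^m+o(1)$.

Any other $m$-tuple of distinct pairs forms a graph that has a component with at least three vertices. After summation over the labels, a component with $l$ vertices contributes a factor of at most
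$$C\Lambda^{1-l}\int\bar\omega^{\,l}\le C\big(\|\bar\omega\|_\infty/\Lambda\big)^{l-2}.$$
These tuples therefore contribute $o(1)$.

Hence $X$ converges, with its moments, to a Poisson variable with mean $|J|$. Convergence of the means and void probabilities for all such $J$ implies convergence of the point process, by Kallenberg's criterion [11]. Taking $J=[0,\eta]$ and letting $\eta\downarrow0$ gives the last claim. ∎

### 3.2. Pairs with a small vertex

We first record what happens on a pendant tree $\mathcal T$ at $z$. Let $o$ be the neighbour of $z$ in $\mathcal T$. If $v_1(z)=0$, then $v_1$ vanishes on $\mathcal T$. Otherwise $\lambda_1$ exceeds the spectral radius of $\mathcal T$, and the eigenvalue equation gives
$$v_1(i)=v_1(z)\,R_i(\lambda_1),\qquad R_i(\lambda)=(\lambda-A_{\mathcal T})^{-1}_{io},\qquad i\in\mathcal T.\tag{3.3}$$
The coefficient of $\lambda^{-m}$ in $R_i$ counts the walks of length $m$ in Definition 1.3. Thus two vertices in different pendant trees at $z$ are twins when $R_i\equiv R_j$, and twins are always tied.

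**Lemma 3.2.** *There is a constant $s$ such that whp the following holds. If $i$ is small, $j\ne i$ and $|U_i-U_j|\le d^2/n^2$, then either both vertices lie outside $\mathcal C$, or they are twins in pendant trees with at most $s$ vertices.*

*Proof.* If $d\ge\log^2n$, then whp no vertex is small. So assume that $d\le\log^2n$. Choose $s$ such that Lemma 2.1 and Lemma 2.6(b) hold whp. We need two more facts that hold whp.

First, the ball of radius $10s$ around every small vertex spans a tree in $\Gamma$. Otherwise, some small vertex lies in a connected subgraph of bounded size with as many edges as vertices. The expected number of these is at most $Cd^Ce^{-cd}=o(1)$.

Second, for no pair as in the statement does $i$ or $j$ have a gate with respect to $I=\{i,j\}$. To see this, let $E\in\mathcal F$ be the event that $i$ is small and that a specified one of the two vertices has a gate. Then $\mathbb P(E)\le e^{-cd}$. Apply Proposition 2.7 with $K=2$ and $t=(\theta,-\theta)$, and use the trivial bound $\mathbb P(E)$ for $|\theta|\le d^Q$. Esseen's inequality gives
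$$\mathbb P\big(|U_i-U_j|\le d^2/n^2,\ E\big)\le Cd^{Q+2}e^{-cd}n^{-2}+Cn^{-4}.$$
The sum over all pairs is $o(1)$.

Now consider a pair as in the statement. By Lemma 2.1(c), it is impossible that exactly one of $i,j$ lies in $\mathcal C$. Suppose that both do. Let $Z_i$ be the set of vertices that are reached from $i$ by a path in $A$ of length at most $s$, and are strictly closer to $i$ than to $j$. Such paths are geodesics in $\Gamma$, by the first fact, and so $Z_i$ is connected. It contains no regular vertex, because such a vertex would be a gate. Hence $|Z_i|\le s$.

Since $i\in\mathcal C$, some edge of $A$ leaves $Z_i$. Its outer endpoint is reached from $i$ in at most $s$ steps, and so is not strictly closer to $i$ than to $j$. It follows that $\operatorname{dist}(i,j)\le2s$. The same argument now applies to the analogous set $Z_j$, inside the same tree.

In a tree, exactly one edge leaves the set of vertices strictly closer to $i$ than to $j$. This edge lies on the geodesic from $i$ to $j$. If $\operatorname{dist}(i,j)$ were odd, the edges leaving $Z_i$ and $Z_j$ would coincide. Then $Z_i\cup Z_j$ would be a component with at most $2s$ vertices, whereas $|\mathcal C|\ge\lambda_1>2s$. So the distance is even, and $Z_i,Z_j$ are different pendant trees at the midpoint $z$.

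By (3.3) and Lemma 2.1(c),
$$|U_i-U_j|\ge d^{-s}\,|R_i(\lambda_1)-R_j(\lambda_1)|.$$
The function $R_i-R_j$ belongs to a finite family of rational functions that depends only on $s$. Unless it vanishes identically, the right-hand side is at least $d^{-C}>d^2/n^2$. Hence $i$ and $j$ are twins. ∎

**Proof of Theorem 1.4.** Twins are tied by (3.3), and vertices outside $\mathcal C$ are tied by Lemma 2.1(c). By Lemmas 3.1 and 3.2, whp there are no other ties. This proves (I).

By Lemma 3.2, whp every non-zero difference that involves a small vertex exceeds $d^2/n^2$. By (3.1), $\Lambda d^2/n^2\ge cd\to\infty$. So these pairs do not contribute to the limit, and (II) follows from Lemma 3.1. ∎

### 3.3. Equal weights

**Proof of Corollary 1.5.** Fix $m$. Consider the sets of $m$ vertices that form a component, or form a union of pendant trees at one vertex. Their expected number is at most
$$Cn(de^{-d})^m.\tag{3.4}$$

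(I) Let $X$ count the pairs of leaves with a common neighbour. If $y>-\infty$, then (3.4) tends to 0 for every $m\ge3$. By Theorem 1.4(I) and Lemma 2.1(c), whp there is a positive tie if and only if $X>0$. For $y=\infty$, (3.4) also tends to 0 for $m=2$, and the claim follows. For $y<\infty$,
$$\mathbb E[X]\sim\tfrac12nd^2e^{-2d}\to\tfrac18e^{-2y}.$$

In the $m$-th factorial moment of $X$, vertex-disjoint configurations contribute $(1+o(1))(\mathbb E[X])^m$. Overlapping pairs have the same common neighbour, and each additional leaf at that neighbour costs a factor $O(de^{-d})$. For finite $y$, it follows that $X$ is asymptotically Poisson. For $y=-\infty$, it follows that $X/\mathbb E[X]\to1$ in probability. The expected number of pairs whose common neighbour has degree at most $s$ is $o(\mathbb E[X])$, so whp some pair lies in $\mathcal C$.

(II) The number of vertices with no neighbour other than themselves is asymptotically Poisson with mean $e^{-y}$, and tends to infinity when $y=-\infty$. If $y>-\infty$, then (3.4) tends to 0 for every $m\ge2$. So whp the only ties are between these vertices.

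(III) Here $x_i=\kappa=1$, $b_i=-\frac12$ and $U=d\sqrt n\,v_1$. By Plancherel's identity, and Laplace's method at the points $2\pi m$,
$$\Lambda=\frac{n^2}{2\pi}\int e^{-2d(1-\cos t)-t^2}dt\sim\frac{n^2}{2\sqrt{\pi d}}\sum_{m\in\mathbb Z}e^{-4\pi^2m^2}.$$
Now apply Theorem 1.4(II).

(IV) With $\varphi$ the standard normal density,
$$f_i(u)=\sum_{m\ge0}e^{-d}\frac{d^m}{m!}\,\varphi\big(u+\tfrac12-m\big).$$
By the local limit theorem for the Poisson distribution, this equals $g_i(u)\sum_{m\in\mathbb Z}\varphi(u+\frac12-m)+o(d^{-1/2})$, uniformly in $u$. By Poisson summation, the last sum is $\Theta(u)$. Now apply Theorem 1.2(I). ∎
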